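\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bt}{\mathbf{t}}
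\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Denoising Diffusions over Finite Horizons:\\ Exact Expansion, Sharp Stability, and a Critical SNR Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can deterministic denoising amplify an error in its input? Is there an answer valid for every data distribution? Liang, Dharmakeerthi, and Koriyama bounded the Wasserstein expansion of one infinitesimal denoising step, under an infinitesimal perturbation, by an integrated tail of the curvature. We treat finite horizons, arbitrary step sizes, and finite perturbations, with no curvature or support assumption. We determine the worst-case modulus of continuity up to logarithmic factors. Its exponents depend only on the factor $\rho$ by which the squared signal-to-noise ratio (SNR) grows. In every dimension, a Wasserstein-2 error $\eps$ can grow to $\eps^{\rho/(3\rho-2)}$ and no further. On the perturbation class of Liang et al.\ there is a phase transition: denoising is Lipschitz, uniformly over all data distributions, when $\rho<2$, and has optimal H\"older exponent $\rho/(2\rho-2)$ when $\rho>2$. We also compute their one-step rate exactly and extend their multi-scale bound along the backward flow. The proofs rest on a moment inequality of optimal order for the volume expansion of the denoising chain. Two non-log-concave examples show that the exponents are attained and that logarithmic factors are needed.
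\end{abstract}

\section{Introduction}

A diffusion sampler applies the backward maps of a data distribution $\mu$ to an input that is only approximately right. Its accuracy depends on how those maps propagate the discrepancy. Let $\mu_t$ be the Ornstein--Uhlenbeck (OU) evolution of $\mu$ at temperature $\beta^{-1}$, and let $\bb^{\mu,\eta}(x)=x+\eta(x+\beta^{-1}\nabla\log p_{\mu_t}(x))$ be the backward step at time $t$. The main theorem of \citet[Theorem 4]{LDK} states that, if $\nabla^2\log p_{\mu_t}$ is bounded, then
\begin{align}\label{eq:LDK}
\limsup_{\eta\to0}\ \limsup_{\substack{\nu\in\cM(\mu_t,M)\\ \nu\to\mu_t}}\frac1\eta\,
\frac{W_2^2(\bb^{\mu,\eta}_\#\mu_t,\bb^{\mu,\eta}_\#\nu)-W_2^2(\mu_t,\nu)}{W_2^2(\mu_t,\nu)}
\le 2-\frac{2}{1-e^{-2t}}\max_{\delta\in[0,1]}\big[\delta-M h_\mu(\delta,\sr(t))\big].
\end{align}
Here $\sr(t)$ is the SNR, and the multi-scale complexity $h_\mu$ is an integrated tail of the posterior covariance. The class $\cM(\mu_t,M)$ contains the perturbations whose largest squared displacement is at most $M$ times the mean squared displacement. Section~\ref{sec:prelim} recalls the definitions.

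Inequality \eqref{eq:LDK} concerns a single step of vanishing length, applied to a vanishing perturbation. It cannot be iterated directly, because a backward step does not preserve the class $\cM$. The chaining result of \citet[Corollary 2]{LDK} uses the worst-case curvature instead. We remove these three restrictions and the curvature hypothesis.

\paragraph{Sharp Stability: A Critical SNR Ratio.}
Denoise from time $T$ to time $t<T$, and put $\rho=\sr(t)^2/\sr(T)^2$. Let $\bB$ be the exact backward flow or its DDIM discretization on any grid. Suppose that $W_2(\mu_T,\nu)$ is at most $\eps$, in units of the noise level. Our main result, Theorem~\ref{thm:main}, identifies the largest possible value of $W_2(\bB_\#\mu_T,\bB_\#\nu)$ over all $\mu$, $\nu$, and $\bB$. For small $\eps$, up to logarithmic factors, it is
\begin{align*}
&\text{all perturbations, every }\rho>1: && \eps^{\rho/(3\rho-2)},\\
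&\nu\in\cM(\mu_T,M),\ \rho\le 2: && M^{1-1/\rho}\,\eps,\\
&\nu\in\cM(\mu_T,M),\ \rho\ge 2: && (\sqrt M\,\eps)^{\rho/(2\rho-2)}.
\end{align*}
For $\rho<2$ the second line carries no logarithm of $\eps$. The linear response described by \eqref{eq:LDK} therefore persists, for every data distribution, until the relative noise variance has been halved. Beyond that point it fails uniformly in $\mu$, even for translations.

\paragraph{Multi-Scale Complexity: Exact Rate and Chaining.}
For an individual $\mu$ we obtain finer statements. Theorem~\ref{thm:exact} shows that the left side of \eqref{eq:LDK} equals the right side once $\delta$ ranges over $(-\infty,1]$. The exact rate grows at most logarithmically in $M$, whereas the bound \eqref{eq:LDK} grows linearly whenever $\mu_t$ is not log-concave. Theorem~\ref{thm:chain} gives a version for finite perturbations and all horizons with $\rho<2$. Its leading constant is exact and is controlled by $h_\mu$ along the flow. Its remainder is uniform in $\mu$.

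\paragraph{Volume Expansion: The Source of the Exponents.}
Take two atoms at $\pm a$, and reduce the noise variance from $1$ to $1/\rho$. The density at the midpoint falls from about $e^{-a^2/2}$ to about $e^{-\rho a^2/2}$. The flow thus stretches by $\lambda\approx e^{(\rho-1)a^2/2}$ on a set of mass about $\lambda^{-\rho/(\rho-1)}$. We show that this tail exponent is the worst possible in every dimension. After rescaling, each denoising step expands in all directions, so stretching is bounded by volume expansion. Volume expansion can be large only where the density is small. Proposition~\ref{prop:volume} makes this quantitative, and Proposition~\ref{prop:twopoint} passes from derivatives to finite displacements.

Like \eqref{eq:LDK}, our results concern error propagation with exact scores at positive times. The exponents are dimension-free. The constants and logarithmic powers in the finite-horizon bounds depend on the dimension, and we do not determine their optimal values.

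\subsection{Preliminaries and Notations}\label{sec:prelim}

Let $\bX\sim\mu\in\cP_2(\R^d)$ and $\bZ\sim\mathcal N(0,I_d)$ be independent. Then $\mu_t$ is the law of $\bX_t=e^{-t}\bX+\sn(t)\bZ$, where
\[
\sn(t)=\sqrt{\beta^{-1}(1-e^{-2t})},\qquad \sr(t)=e^{-t}/\sn(t).
\]
Following \citet{LDK}, put $\bL_\sr=\|\Cov[\sr\bX\mid \sr\bX+\bZ]\|_{\op}$ and
\[
h_\mu(\delta,\sr)=\int_{1-\delta}^\infty\PP(\bL_\sr>u)\,du=\E(\bL_\sr-1+\delta)_+ .
\]
We allow every $\delta\le1$. Curvature and posterior covariance are related by
\begin{align}\label{eq:curv}
\beta^{-1}\nabla^2\log p_{\mu_t}(x)=-\frac{I_d-\Cov[\sr(t)\bX\mid\bX_t=x]}{1-e^{-2t}} .
\end{align}
For absolutely continuous $\pi\in\cP_2(\R^d)$, let $\bt_\pi^\nu$ be the optimal transport map to $\nu$, and let $\bi$ be the identity. For $M\in[1,\infty)$, the class $\cM(\pi,M)$ consists of the absolutely continuous $\nu\in\cP_2(\R^d)$ with
\[
\|\bt_\pi^\nu-\bi\|^2\le M\,W_2^2(\pi,\nu)\qquad\pi\text{-a.e.}
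\]
For $M=\infty$ the constraint is dropped. Limits $\nu\to\pi$ are in $W_2$, with $\nu\ne\pi$.

For an integrable random variable $U$, let $Q_U$ be its non-increasing rearrangement on $(0,1)$. For $1\le M<\infty$, its \emph{upper tail average} is
\begin{align}\label{eq:cvar}
\cA_M(U)=M\int_0^{1/M}Q_U(p)\,dp=\sup_{0\le w\le M,\ \E w=1}\E[wU]=\inf_{c\in\R}\big\{c+M\,\E(U-c)_+\big\}.
\end{align}
These are the standard representations of conditional value-at-risk; see \citet{RU}. For $M>1$, the infimum is attained at $c=Q_U(1/M)$.

Throughout, $0<t<T<\infty$ and
\[
\rho=\frac{\sr(t)^2}{\sr(T)^2}>1,\qquad \kappa=\frac{\rho}{\rho-1}.
\]
Unless stated otherwise, constants $c,C>0$, and those implicit in $\asymp$, depend only on $(d,\rho)$.

\subsection{Related Work}

The backward flow is the probability flow ODE of \citet{SongSDE}, and also the reverse heat flow of \citet{KM}. Its Wasserstein stability is usually derived from a pointwise upper bound on curvature and Gr\"onwall's inequality. Such bounds are available under log-concavity \citep{GZ}, bounded support \citep{BB}, and other structural conditions \citep{MS,Ste,VD}. For data in a ball of radius $a$, the curvature bound of \citet{BB} integrates to the Lipschitz constant $\exp\{a^2(\sr(t)^2-\sr(T)^2)/2\}$, in noise units. Our bounds do not involve $a$. \citet{CEP} study stability under a change of the target, again assuming a pointwise curvature bound for one of the targets.

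The closest work is \citet{LDK}, from which we take the problem, the class $\cM$, and the complexity $h_\mu$. Tail bounds for the score Jacobian under arbitrary data appear in \citet{DF}. We need to control the Jacobian of a composition of many steps, and also its behavior at perturbed points that need not be typical for the data.

For general vector fields, Lipschitz estimates outside small sets go back to \citet{CDL}. Exponential integrability of the gradient gives Sobolev regularity of the flow, with an exponent that decays in time \citep{BN,ANS}. In our setting, the standard argument by Jensen's inequality in time gives Jacobian moments of order below $1/\log\rho$, which is less than one for $\rho>e$. We reach the optimal order $\rho/(\rho-1)$, which always exceeds one. Two ingredients have precedents. Bounding posterior second moments by the logarithm of a mixture density is a familiar device in empirical Bayes theory \citep{JZ}. Volume distortion of the heat flow map has been studied under log-subharmonicity by \citet{DPS}.

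Finally, \citet{CDM} proved that pushing forward by a fixed optimal transport map is $1/3$-H\"older in $W_2$, at measures with bounded density on a compact domain, and that this is sharp. We follow their strategy of isolating a small set where the map is nearly singular, and our first example is a smoothed relative of theirs. Their theorem requires the gradient of a convex function, which a composition of denoising steps need not be. Our exponent $\rho/(3\rho-2)$ decreases from $1$ to their $1/3$ as $\rho\to\infty$.

\section{Volume and Localization: Regularity of the Denoising Chain}\label{sec:volume}

\subsection{Denoising Maps: Finite Steps and Rescaling}

For a finite step we use the DDIM update \citep{DDIM}. Its two coefficients agree with those of $\bb^{\mu,\eta}$ up to $O(\eta^2)$.

\begin{definition}[Denoising Map]\label{def:map}
The step from time $u$ to time $u-\eta>0$ is
\[
x\mapsto e^\eta x+\sn(u)\big(e^\eta\sn(u)-\sn(u-\eta)\big)\nabla\log p_{\mu_u}(x).
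\]
A denoising map $\bB$ from $T$ to $t$ is either a chain of these steps along a grid $T=u_0>\dots>u_n=t$, or the flow of $dx/du=-x-\beta^{-1}\nabla\log p_{\mu_u}(x)$ from $u=T$ down to $u=t$.
\end{definition}

The flow satisfies $\bB_\#\mu_T=\mu_t$. In the rest of this section we use \emph{rescaled coordinates}: multiply space at time $u$ by $\sr(T)e^u$, rename $\sr(T)\bX$ as $\bX$, and index time by $\gamma=\sr(u)^2/\sr(T)^2\in[1,\rho]$. Then $\mu_u$ becomes the law $\pi_\gamma$ of $\bX+\gamma^{-1/2}\bZ$. Distances at time $T$ are divided by $\sn(T)$, and distances at time $t$ by $\sqrt\rho\,\sn(t)$.

For $\gamma>0$ put
\[
g_\gamma(x)=\E\,e^{-\gamma\|\bX-x\|^2/2},\qquad\text{so that}\qquad \int g_\gamma=(2\pi/\gamma)^{d/2}.
\]
The density of $\pi_\gamma$ is proportional to $g_\gamma$. Let $\E_{\gamma,x}$ denote expectation given $\bX+\gamma^{-1/2}\bZ=x$. Write $m_\gamma(x)$ and $\Sigma_\gamma(x)$ for the corresponding mean and covariance of $\bX$, and set $b_\gamma(x)=m_\gamma(x)-x$. Then $\nabla\log g_\gamma=\gamma b_\gamma$ and $\nabla m_\gamma=\gamma\Sigma_\gamma$. The flow becomes $dx/d\gamma=b_\gamma(x)/(2\gamma)$. A chain on the grid $1=\gamma_0<\dots<\gamma_n=\rho$ becomes
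\begin{align}\label{eq:chain}
x_{j+1}=x_j+(1-c_j)\,b_{\gamma_j}(x_j),\qquad c_j=\sqrt{\gamma_j/\gamma_{j+1}},\qquad \bB(x_0)=x_n .
\end{align}
The Jacobian of step $j$ is $c_jG_j$, where
\begin{align}\label{eq:G}
G_j=I_d+\theta_j\Sigma_{\gamma_j}(x_j)\succeq I_d,\qquad \theta_j=\sqrt{\gamma_j\gamma_{j+1}}-\gamma_j\le\tfrac12(\gamma_{j+1}-\gamma_j).
\end{align}

\subsection{Volume Expansion: A Universal Moment Bound}

\begin{definition}[Volume Expansion and Localization Radius]
For a chain, let $D(x_0)=\prod_{j<n}\det G_j$. For the flow, with trajectory $(x_\gamma)$ started at $x$, let $D(x)=\exp\big(\frac12\int_1^\rho\tr\Sigma_\gamma(x_\gamma)\,d\gamma\big)$. In both cases let
\[
R(x)=\Big(1+\log\frac{g_{1/4}(x)}{g_1(x)}\Big)^{1/2}.
\]
\end{definition}

Both functions are at least one, and direct integration gives
\begin{align}\label{eq:R}
\int e^{R^2}d\pi_1=e\,2^d .
\end{align}

\begin{proposition}[Moments of the Volume Expansion]\label{prop:volume}
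For every $\mu$ and every denoising map, $\sqrt\rho\,\|\nabla\bB\|_{\op}\le D$. Moreover, for $0<\alpha\le(2+2\log\rho)^{-1}$,
\[
\int D^{\frac{\rho-\alpha}{\rho-1}}\,d\pi_1\le\Big(\frac\rho\alpha\Big)^{d/2}.
\]
\end{proposition}

Thus all moments of $\|\nabla\bB\|_{\op}$ of order below $\kappa$ are bounded uniformly over data distributions and grids. By Example~\ref{ex:two}, no moment of order above $\kappa$ is.

\subsection{Localization Radius: Finite Displacements}

A perturbation may place its mass exactly where $\nabla\bB$ is largest. We therefore need an estimate whose right side involves $D$ and $R$ only at the unperturbed point.

\begin{proposition}[Finite Displacements]\label{prop:twopoint}
For every $\mu$, every denoising map, and all $x,y\in\R^d$, with $\tau=\|y-x\|$,
\begin{align}
\|\bB(y)-\bB(x)\|&\le C\big(\tau+R(x)^4\min\{D(x)\tau,1\}\big),\label{eq:zero}\\
\|\bB(y)-\bB(x)-\nabla\bB(x)(y-x)\|&\le C\,R(x)^7\,D(x)\tau\,\min\{D(x)\tau,1\}.\label{eq:first}
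\end{align}
Here $C$ depends only on $\rho$.
\end{proposition}

\section{Backward Expansion and Multi-Scale Complexity}\label{sec:exact}

We return to the OU coordinates and ask what happens for a given $\mu$.

\subsection{One Step: The Exact Rate}

The local expansion of a map on the class $\cM$ is an upper tail average of its squared derivative. The lower bound takes some work, since optimal displacements are gradients and the image measures may admit a cheaper coupling than the transported one.

\begin{proposition}[Local Expansion]\label{prop:local}
Let $\pi\in\cP_2(\R^d)$ be absolutely continuous and $1<M<\infty$. Let $F$ be a smooth diffeomorphism of $\R^d$ with at most linear growth and $\|\nabla F\|_{\op}\in L^2(\pi)$. Then
\[
\limsup_{\nu\in\cM(\pi,M),\ \nu\to\pi}\frac{W_2^2(F_\#\pi,F_\#\nu)}{W_2^2(\pi,\nu)}\ge\cA_M\big(\|\nabla F\|_{\op}^2\big),
\]
where the tail average is taken under $\pi$. Equality holds if $F$ is Lipschitz.
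\end{proposition}

\begin{theorem}[Backward Expansion: Exact Rate]\label{thm:exact}
Suppose that $\nabla^2\log p_{\mu_t}$ is bounded and $1<M<\infty$. Then
\[
\lim_{\eta\to0}\ \limsup_{\substack{\nu\in\cM(\mu_t,M)\\ \nu\to\mu_t}}\frac1\eta\,
\frac{W_2^2(\bb^{\mu,\eta}_\#\mu_t,\bb^{\mu,\eta}_\#\nu)-W_2^2(\mu_t,\nu)}{W_2^2(\mu_t,\nu)}
=2-\frac{2}{1-e^{-2t}}\max_{\delta\le1}\big[\delta-Mh_\mu(\delta,\sr(t))\big].
\]
The maximum equals $1-\cA_M(\bL_{\sr(t)})$.
\end{theorem}

\begin{remark}
The function $\delta\mapsto\delta-Mh_\mu(\delta,\sr)$ is concave, with left derivative $1-M\,\PP(\bL_\sr>1)$ at zero. Hence \eqref{eq:LDK} is an equality exactly when $M\,\PP(\bL_{\sr(t)}>1)\le1$. Beyond this threshold its right side grows linearly in $M$. In contrast, $\bL_\sr\le\E[\|\bZ\|^2\mid\sr\bX+\bZ]$ gives $\E e^{\bL_\sr/4}\le2^{d/2}$, so Jensen's inequality yields $\cA_M(\bL_\sr)\le4\log M+2d\log2$ for every $\mu$.
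\end{remark}

\subsection{Many Steps: Chaining without Worst-Case Curvature}

\begin{theorem}[Multi-Scale Chaining]\label{thm:chain}
Let $\rho<2$ and $1\le M<\infty$. Let $\vartheta\in(0,1]$ satisfy $\vartheta<\frac{2-\rho}{2\rho-2}$. For any $\mu\in\cP_2(\R^d)$ and any denoising map $\bB$, put $\Lambda_M=\cA_M(\|\nabla\bB\|^2_{\op})$, computed under $\mu_T$. Then $\Lambda_M<\infty$, and every $\nu\in\cM(\mu_T,M)$ satisfies
\begin{align}\label{eq:chainbound}
W_2(\bB_\#\mu_T,\bB_\#\nu)\le\sqrt{\Lambda_M}\;W_2(\mu_T,\nu)+C\,\sn(t)\Big(\frac{\sqrt M\,W_2(\mu_T,\nu)}{\sn(T)}\Big)^{1+\vartheta},
\end{align}
where $C$ depends only on $(d,\rho,\vartheta)$. If $M>1$, the coefficient $\sqrt{\Lambda_M}$ cannot be decreased, for any $\mu$. For the flow,
\begin{align}\label{eq:multiscale}
\Lambda_M\le M\int_0^{1/M}\exp\Big(2\int_t^T\Big[1-\frac{1-Q_{\bL_{\sr(u)}}(p)}{1-e^{-2u}}\Big]du\Big)\,dp .
\end{align}
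\end{theorem}

The quantile function $Q_{\bL_\sr}$ is determined by $h_\mu(\cdot,\sr)$. Replacing it in \eqref{eq:multiscale} by the essential supremum of $\bL_\sr$ gives the usual Gr\"onwall factor. For $\rho<4/3$ one may take $\vartheta=1$, and the remainder is quadratic.

\section{Beyond Linear Response: The Sharp Modulus of Continuity}\label{sec:main}

We now allow any horizon and any perturbation class. For $\eps\in(0,1]$ and $M\in[1,\infty]$, define
\[
\Phi_\rho(\eps,M)=
\begin{cases}
\min\big\{\eps^{\frac{\rho}{3\rho-2}},\ M^{1-\frac1\rho}\,\eps\big\}, & 1<\rho\le2,\\[3pt]
\min\big\{\eps^{\frac{\rho}{3\rho-2}},\ (\sqrt M\,\eps)^{\frac{\rho}{2\rho-2}}\big\}, & \rho\ge2 .
\end{cases}
\]

\begin{theorem}[Backward Expansion: Finite Horizon]\label{thm:main}
For every $d\ge1$ and $\rho>1$ there are $c,C>0$ with the following properties. Let $\eps\in(0,1]$ and $M\in[1,\infty]$.
\begin{enumerate}
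\item[(i)] For every $\mu\in\cP_2(\R^d)$, every denoising map $\bB$, and every $\nu\in\cM(\mu_T,M)$ with $W_2(\mu_T,\nu)\le\sn(T)\eps$,
\[
W_2(\bB_\#\mu_T,\bB_\#\nu)\le C\,\sn(t)\,\Phi_\rho(\eps,M)\,\log^{3+d/4}(e/\eps).
\]
\item[(ii)] If $\rho<2$ and $M<\infty$, then for every such $\mu$ and $\bB$, and every $\nu\in\cM(\mu_T,M)$ at any distance from $\mu_T$,
\[
W_2(\bB_\#\mu_T,\bB_\#\nu)\le C\,\frac{\sn(t)}{\sn(T)}\,M^{1-1/\rho}\log^{2+d/4}(eM)\;W_2(\mu_T,\nu).
\]
\item[(iii)] There are a two-point measure $\mu$ and a measure $\nu\in\cM(\mu_T,M)$ with $W_2(\mu_T,\nu)\le\sn(T)\eps$ for which the flow satisfies
\[
W_2(\bB_\#\mu_T,\bB_\#\nu)\ge c\,\sn(t)\,\Phi_\rho(\eps,M)\,\log^{-3/4}(e/\eps).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The case $M=\infty$ covers the diffuse-then-denoise process. Diffuse any $\nu_0\in\cP_2(\R^d)$ to time $T$, obtaining $\nu_T$, and denoise with the flow of $\mu$. A synchronous coupling gives $W_2(\mu_T,\nu_T)\le e^{-T}W_2(\mu,\nu_0)$. So (i) bounds $W_2(\mu_t,\bB_\#\nu_T)$ with $\eps=\sr(T)W_2(\mu,\nu_0)$, whenever this number lies in $(0,1]$. We do not claim sharpness for these special perturbations.
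\end{remark}

\section{Examples}\label{sec:examples}

Both examples are described in rescaled coordinates, and $\bB$ is the flow.

\begin{example}[Two Point Masses]\label{ex:two}
Let $\bX\sim\frac12\delta_{-ae_1}+\frac12\delta_{ae_1}$, where $a^2=1+\frac{2\log\lambda}{\rho-1}$ and $\lambda\ge1$. The flow stretches a slab of width $\asymp1/(a\lambda)$ and mass $\asymp\lambda^{-\kappa}/a$ by a factor $\asymp\lambda$. In particular $\int\|\nabla\bB\|_{\op}^kd\pi_1\to\infty$ as $\lambda\to\infty$, for each $k>\kappa$. In Appendix~\ref{app:examples} we shift this slab by an admissible perturbation and obtain
\begin{align}\label{eq:two}
W_2(\bB_\#\pi_1,\bB_\#\nu)\ge c\,a^{-3/2}\min\big\{\lambda^{-\kappa/2},\ \lambda\eps,\ \lambda^{1-\kappa/2}\sqrt M\eps\big\}.
\end{align}
The three terms come from the width of the slab, the transport budget, and the cap on displacements. Optimizing over $\lambda$ gives Theorem~\ref{thm:main}(iii). The extremal atoms depend on $\eps$, and are only $O(\sqrt{\log(e/\eps)})$ noise units apart.
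\end{example}

\begin{example}[Point Mass inside a Sphere]\label{ex:sphere}
Let $\bX$ be $0$ with probability $1/2$, and otherwise uniform on the sphere of radius $2a$. The bottleneck is now a shell, which carries more mass than the slab by a factor $\asymp a^{(d-1)/2}$. This extra mass decides the critical case when $d\ge4$.
\end{example}

\begin{proposition}[The Critical Ratio]\label{prop:critical}
Let $\rho=2$ and $d\ge4$. For every sufficiently small $\eps$, there are a measure as in Example~\ref{ex:sphere} and $\nu\in\cM(\pi_1,1)$ such that
\[
W_2(\pi_1,\nu)=\eps,\qquad W_2(\bB_\#\pi_1,\bB_\#\nu)\ge c\,\eps\log^{(d-3)/8}(1/\eps).
\]
\end{proposition}

So, at $\rho=2$, the power of the logarithm in Theorem~\ref{thm:main}(i) must grow linearly with $d$. For $d\ge4$ and any finite $M$, a Lipschitz bound on $\cM(\mu_T,M)$ that is uniform in $\mu$ holds if and only if $\rho<2$. For $d\le3$, only the endpoint $\rho=2$ is left undecided.

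\appendix
\section{Proofs}

Appendix~\ref{app:volume} proves the two regularity estimates. Appendix~\ref{app:exact} treats the exact rate and chaining. Appendices~\ref{app:main} and~\ref{app:examples} prove the upper and lower bounds on the modulus of continuity.

\subsection{Proofs for Section~\ref{sec:volume}}\label{app:volume}

We work in rescaled coordinates. The first lemma controls the posteriors at all points and all later times by the single number $R(x)$.

\begin{lemma}\label{lem:post}
For all $\gamma\ge1$ and $x,y\in\R^d$,
\[
\big(\E_{\gamma,y}\|\bX-y\|^4\big)^{1/4}\le 3\|y-x\|+4R(x).
\]
\end{lemma}

\begin{proof}
Put $\tau=\|y-x\|$ and $K=R(x)^2-1$. The inequality $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ gives
\[
g_{\gamma/2}(y)\le g_{1/2}(y)\le e^{\tau^2/4}g_{1/4}(x),\qquad g_\gamma(y)\ge e^{-\gamma\tau^2}g_{2\gamma}(x).
\]
Since $\gamma\mapsto\log g_\gamma(x)$ is convex,
\[
\log\frac{g_{1/4}(x)}{g_{2\gamma}(x)}\le\frac{2\gamma-1/4}{3/4}K\le\frac83\gamma K.
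\]
Let $\xi=\|\bX-y\|^2/4$ and $A=\frac54\tau^2+\frac83K$. Then $\E_{\gamma,y}e^{\gamma\xi}=g_{\gamma/2}(y)/g_\gamma(y)\le e^{\gamma A}$, and Jensen's inequality gives $\E_{\gamma,y}e^{\xi}\le e^A$. As $(\xi-A)_+^2\le e^{\xi-A}$, we get $(\E_{\gamma,y}\xi^2)^{1/2}\le A+1$. Finally, $4(A+1)\le(3\tau+4R(x))^2$.
\end{proof}

By the lemma, the smooth field $b_\gamma$ has at most linear growth, uniformly in $\gamma\in[1,\rho]$. The flow is therefore a smooth diffeomorphism with at most linear growth. It sends $\pi_1$ to $\pi_\rho$, because the heat equation for the density $p_\gamma$ of $\pi_\gamma$ reads $\partial_\gamma p_\gamma+\nabla\cdot(p_\gamma b_\gamma/(2\gamma))=0$. By \eqref{eq:G}, each step of a chain is the gradient of a smooth strongly convex function. Chains are thus also smooth diffeomorphisms with at most linear growth.

The recursions for $x_j$, for its Jacobian, and for $\sum_{i<j}\log\det G_i$ form a consistent one-step scheme for the flow equation, its variational equation, and the integral defining $\log D$. As the mesh tends to zero, $(\bB,\nabla\bB,D)$ therefore converges pointwise to the corresponding triple for the flow. Together with Fatou's lemma, this shows that it suffices to prove Propositions~\ref{prop:volume} and~\ref{prop:twopoint} for chains.

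\begin{proof}[Proof of Proposition~\ref{prop:volume}]
We have $\nabla\bB=\rho^{-1/2}G_{n-1}\cdots G_0$, and $G_j\succeq I_d$ implies $\|G_j\|_{\op}\le\det G_j$. This proves the first claim, and shows that $D=\rho^{d/2}\det\nabla\bB$.

Fix $x_0$ and put $z=\bB(x_0)$. Write $m_j$, $b_j$, and $S_j$ for $m_{\gamma_j}$, $b_{\gamma_j}$, and $\tr\Sigma_{\gamma_j}$, evaluated at $x_j$. Set
\[
A_j=\frac12\sum_{i<j}(\gamma_{i+1}-\gamma_i)S_i,\qquad V=\log\frac{g_\alpha(z)}{g_1(x_0)} .
\]
By \eqref{eq:G}, $\log D(x_0)\le A_n$. We will bound $A_n$ by a multiple of $V$.

For any $\gamma'>0$ and $x'\in\R^d$, Jensen's inequality gives
\begin{align}
\log\frac{g_{\gamma'}(x')}{g_{\gamma_j}(x_j)}
&=\log\E_{\gamma_j,x_j}\exp\Big(\frac{\gamma_j}2\|\bX-x_j\|^2-\frac{\gamma'}2\|\bX-x'\|^2\Big)\notag\\
&\ge\frac{\gamma_j-\gamma'}2S_j+\frac{\gamma_j}2\|b_j\|^2-\frac{\gamma'}2\|m_j-x'\|^2 .\label{eq:jensen}
\end{align}
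First take $(\gamma',x')=(\gamma_{j+1},x_{j+1})$. Since $m_j-x_{j+1}=c_jb_j$, the last two terms cancel. Summing over steps gives $g_{\gamma_j}(x_j)\ge e^{-A_j}g_1(x_0)$. Next take $(\gamma',x')=(\alpha,z)$. Combined with the bound just obtained, this yields
\[
V+A_j\ge\frac{\gamma_j-\alpha}2S_j+\frac{E_j}2,\qquad E_j:=\gamma_j\|b_j\|^2-\alpha\|m_j-z\|^2 .
\]
Insert this upper bound on $S_j$ into $A_{j+1}=A_j+\frac12(\gamma_{j+1}-\gamma_j)S_j$. We obtain
\begin{align}\label{eq:mono}
\frac{V+A_{j+1}}{\gamma_{j+1}-\alpha}\le\frac{V+A_j}{\gamma_j-\alpha}-\frac{\omega_jE_j}2,\qquad
\omega_j:=\frac1{\gamma_j-\alpha}-\frac1{\gamma_{j+1}-\alpha}.
\end{align}

We claim that $\sum_j\omega_jE_j\ge0$. Let $I=\sum_j\omega_j\gamma_j\|b_j\|^2$. Since $\alpha\le1/2$, we have $\sum_j\omega_j\le2$. Also
\[
\omega_j\gamma_j\ge1-c_j^2\ge1-c_j,\qquad \sum_j(1-c_j)\le\sum_j\log(1/c_j)=\tfrac12\log\rho .
\]
By \eqref{eq:chain} and the Cauchy--Schwarz inequality,
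\[
\|x_j-z\|^2\le\Big(\sum_i(1-c_i)\|b_i\|\Big)^2\le\tfrac12I\log\rho .
\]
Using $m_j-z=b_j+(x_j-z)$ and $\gamma_j\ge1$, we conclude that $\sum_j\omega_j\|m_j-z\|^2\le(2+2\log\rho)I$. The claim follows from the restriction on $\alpha$.

Summing \eqref{eq:mono} now gives $(V+A_n)/(\rho-\alpha)\le V/(1-\alpha)$, that is, $A_n\le\frac{\rho-1}{1-\alpha}V$. Hence, for every $x$,
\[
D(x)^{\frac{1-\alpha}{\rho-1}}\,g_1(x)\le g_\alpha(\bB(x)).
\]
Multiply by $D(x)=\rho^{d/2}\det\nabla\bB(x)$, integrate, and change variables:
\[
\int D^{\frac{\rho-\alpha}{\rho-1}}g_1\le\rho^{d/2}\int g_\alpha=(\rho/\alpha)^{d/2}\int g_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twopoint}]
Fix $x$, write $R=R(x)$, and put $\Gamma(y)=3\|y-x\|+4R$. Let $(y_j)$ be the chain started at $y$. Lemma~\ref{lem:post} gives $\|b_{\gamma_j}(y_j)\|\le\Gamma(y_j)$, so
\[
\Gamma(y_{j+1})\le\big(1+3(1-c_j)\big)\Gamma(y_j)\le c_j^{-3}\Gamma(y_j).
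\]
Thus $\Gamma(y_j)\le\rho^{3/2}\Gamma(y)$ for all $j$. Applying this to the chains started at $y$ and at $x$ gives
\begin{align}\label{eq:crude}
\|\bB(y)-\bB(x)\|\le\tfrac13\rho^{3/2}\big(\Gamma(y)+\Gamma(x)\big)\le\rho^{3/2}(\tau+3R).
\end{align}

Next, differentiate $G_j$ with respect to the starting point $y$, in a unit direction $e$. With $m=m_{\gamma_j}(y_j)$,
\[
\partial_eG_j=\theta_j\gamma_j\,\E_{\gamma_j,y_j}\big[(\bX-m)(\bX-m)^\top\langle\bX-m,\partial_ey_j\rangle\big].
\]
The product of the norms $\|G_i\|_{\op}$ over any set of indices is at most $D(y)$. In particular $\|\partial_ey_j\|\le D(y)$. Lemma~\ref{lem:post} gives $\E_{\gamma_j,y_j}\|\bX-m\|^3\le8\Gamma(y_j)^3$, and $\sum_j\theta_j\gamma_j\le\rho^2/2$. So the nuclear norms satisfy
\[
\sum_j\|\partial_eG_j\|_*\le4\rho^7\,\Gamma(y)^3D(y).
\]
We use this in $\partial_e\log D=\sum_j\tr(G_j^{-1}\partial_eG_j)$, where $\|G_j^{-1}\|_{\op}\le1$, and in the product rule for $\partial_e\nabla\bB$. If $\|y-x\|\le1$, then $\Gamma(y)\le7R$. With $C_1=4\cdot7^3\rho^7$, we get on this ball
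\begin{align}\label{eq:lip}
\|\nabla(1/D)(y)\|\le C_1R^3,\qquad\|\partial_e\nabla\bB(y)\|_{\op}\le C_1R^3D(y)^2 .
\end{align}

Suppose first that $2C_1R^3D(x)\tau\le1$. Then $\tau\le D(x)\tau\le1$, and the first bound in \eqref{eq:lip} gives $D\le2D(x)$ on the segment $[x,y]$. The left side of \eqref{eq:zero} is then at most $2D(x)\tau$. By the second bound in \eqref{eq:lip}, the left side of \eqref{eq:first} is at most $2C_1R^3(D(x)\tau)^2$.

Otherwise $1\le2C_1R^3\min\{D(x)\tau,1\}$. Multiplying the term $3R$ in \eqref{eq:crude} by the right side of this inequality gives \eqref{eq:zero}. By \eqref{eq:zero} and $\|\nabla\bB(x)\|_{\op}\le D(x)$, the left side of \eqref{eq:first} is at most $CR^4D(x)\tau$. Multiplying by the same factor gives \eqref{eq:first}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
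Write $N=\|\nabla F\|_{\op}$.

\emph{Upper bound.} Let $F$ be Lipschitz, let $\nu\in\cM(\pi,M)$, and put $\eps=W_2(\pi,\nu)$. Let $N_\eps(x)$ be the supremum of $N$ on the ball of radius $\sqrt M\eps$ about $x$. The weight $w=\|\bt_\pi^\nu-\bi\|^2/\eps^2$ is admissible in \eqref{eq:cvar}, so
\[
\eps^{-2}W_2^2(F_\#\pi,F_\#\nu)\le\int wN_\eps^2\,d\pi\le\cA_M(N^2)+M\int(N_\eps^2-N^2)\,d\pi .
\]
The last term tends to zero by bounded convergence.

\emph{Lower bound.} Since $\pi$ has no atoms, $\cA_M(N^2)$ is the average of $N^2$ over some set of mass $1/M<1$. Enlarge that set slightly and approximate it in measure by finite unions of disjoint open cubes. As $N^2$ is integrable, it suffices to prove that the limit superior is at least $\pi(U)^{-1}\int_UN^2d\pi$, for every such union $U$ with $\pi(U)>1/M$.

Fix $\zeta>0$, and note that $\min_{\|v\|=1}\|\nabla F^{-\top}v\|=1/N$. By uniform continuity we can subdivide $U$, up to a null set, into finitely many open cubes $U_i$, with unit vectors $v_i$ and numbers $n_i>0$ such that
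\[
\|\nabla F^{-\top}v_i\|\le1/n_i\quad\text{and}\quad n_i^2\ge N^2-\zeta\qquad\text{on }U_i .
\]
For each integer $k$, choose $\phi_i\in C_c^\infty(U_i)$ with $\|\nabla\phi_i\|\le1+1/k$ everywhere and $\nabla\phi_i=\pm v_i$ on $U_i$ outside a set of $\pi$-mass at most $1/k$. To construct it, take $\phi_i(x)=\chi(x)\,\sigma S(\langle v_i,x\rangle/\sigma)$. Here $S$ is a triangle wave with slopes $\pm1$ and slightly rounded corners, $\chi$ is a $[0,1]$-valued cutoff equal to one on most of $U_i$, and $\sigma>0$ is chosen last and small.

Put
\[
\phi=\sum_i\phi_i,\qquad \psi=\Big(\sum_in_i^2\phi_i\Big)\circ F^{-1}\in C_c^\infty(\R^d),\qquad\nu_\eps=(\bi+\eps\nabla\phi)_\#\pi .
\]
For small $\eps$, the map $\bi+\eps\nabla\phi$ is a diffeomorphism and the gradient of a convex function. It is therefore optimal, and $W_2^2(\pi,\nu_\eps)=\eps^2\int\|\nabla\phi\|^2d\pi$. This integral tends to $\pi(U)>1/M$ as $k\to\infty$. Hence $\nu_\eps\in\cM(\pi,M)$ when $k$ is large.

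Let $W=W_2(F_\#\pi,F_\#\nu_\eps)$, which is $O(\eps)$ because $\phi$ has compact support. Expand $\int\psi\,d(F_\#\nu_\eps-F_\#\pi)$ by Taylor's formula, first directly and then along an optimal coupling. This gives
\[
\eps\sum_in_i^2\int\|\nabla\phi_i\|^2d\pi\le W\Big(\sum_in_i^4\int\|\nabla F^{-\top}\nabla\phi_i\|^2d\pi\Big)^{1/2}+O(\eps^2).
\]
Let $P=\sum_in_i^2\pi(U_i)$. As $k\to\infty$, the sum on the left tends to $P$, and the sum on the right has limit superior at most $P$. Let $\eps\to0$ and then $k\to\infty$. The limit superior in the proposition is at least
\[
\frac{P}{\pi(U)}\ge\frac1{\pi(U)}\int_UN^2d\pi-\zeta .
\]
Since $\zeta$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For small $\eta$, the matrix $\nabla\bb^{\mu,\eta}$ is symmetric, bounded, and uniformly positive definite. So $\bb^{\mu,\eta}$ is a Lipschitz smooth diffeomorphism. Let $L(x)=\|\Cov[\sr(t)\bX\mid\bX_t=x]\|_{\op}$, whose law under $\mu_t$ is that of $\bL_{\sr(t)}$. By \eqref{eq:curv}, uniformly in $x$,
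\[
\|\nabla\bb^{\mu,\eta}(x)\|_{\op}^2=1+2\eta\Big(1-\frac{1-L(x)}{1-e^{-2t}}\Big)+O(\eta^2).
\]
The functional $\cA_M$ is monotone and commutes with increasing affine maps. Proposition~\ref{prop:local} therefore shows that the limit equals $2-2(1-\cA_M(L))/(1-e^{-2t})$. Since $L\ge0$, the infimum in \eqref{eq:cvar} is attained at some $c\ge0$. Substituting $c=1-\delta$ gives $1-\cA_M(L)=\max_{\delta\le1}[\delta-Mh_\mu(\delta,\sr(t))]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Start in rescaled coordinates. The assumption on $\vartheta$ says that $2+2\vartheta<\kappa$. Proposition~\ref{prop:volume}, \eqref{eq:R}, and H\"older's inequality give $\int R^{14}D^{2+2\vartheta}d\pi_1\le C$. In particular $\Lambda_M<\infty$.

Let $\eps=W_2(\pi_1,\nu)$ and $\xi=\bt_{\pi_1}^\nu-\bi$. By \eqref{eq:first} and $\min\{u,1\}\le u^\vartheta$,
\[
\|\bB\circ(\bi+\xi)-\bB\|\le\|\nabla\bB\|_{\op}\|\xi\|+CR^7\big(D\sqrt M\eps\big)^{1+\vartheta}\qquad\pi_1\text{-a.e.}
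\]
Take $L^2(\pi_1)$ norms, and use \eqref{eq:cvar} with $w=\|\xi\|^2/\eps^2$. Undoing the rescaling gives \eqref{eq:chainbound}. The coefficient $\sqrt{\Lambda_M}$ is optimal by the lower bound in Proposition~\ref{prop:local}.

For \eqref{eq:multiscale}, use OU coordinates and let $(x_u)$ be the flow with $x_T\sim\mu_T$. Then $x_u\sim\mu_u$. Hence $L_u=\|\Cov[\sr(u)\bX\mid\bX_u=x_u]\|_{\op}$ has the law of $\bL_{\sr(u)}$, and its mean is at most $d$. By \eqref{eq:curv} and Gr\"onwall's inequality,
\[
\log\|\nabla\bB(x_T)\|_{\op}^2\le Y:=2\int_t^T\Big[1-\frac{1-L_u}{1-e^{-2u}}\Big]du .
\]
Let $Y^*(p)$ be the same integral with $L_u$ replaced by $Q_{L_u}(p)$. The supremum representation in \eqref{eq:cvar}, with $1/p$ in place of $M$, gives $\int_0^pQ_Y\le\int_0^pY^*$ for every $p\in(0,1]$. Since $Q_Y$ is non-increasing, for every $z\in\R$,
\[
\int_0^{1/M}(Q_Y-z)_+=\sup_{0\le p\le1/M}\int_0^p(Q_Y-z)\le\int_0^{1/M}(Y^*-z)_+ .
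\]
Integrate against $e^z\,dz$, using $e^y=\int(y-z)_+e^z\,dz$. We obtain $\Lambda_M\le M\int_0^{1/M}e^{Q_Y}\le M\int_0^{1/M}e^{Y^*}$, which is \eqref{eq:multiscale}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

We use rescaled coordinates. In terms of $\kappa$, the two entries of $\Phi_\rho$ are
\[
\eps^{\kappa/(\kappa+2)}\qquad\text{and}\qquad
\begin{cases}M^{1/\kappa}\eps,&\kappa\ge2,\\(\sqrt M\eps)^{\kappa/2},&\kappa\le2 .\end{cases}
\]
Both are at least $\eps$ when $\eps\le1$. Put $\ell(\lambda)=\log(e\lambda)$ and $\lambda_*=\eps^{-2/(\kappa+2)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Expectations are under $\pi_1$. Suppose $W_2(\pi_1,\nu)\le\eps$, and put $\tau=\|\bt_{\pi_1}^\nu-\bi\|$ and $H=\sqrt M\eps$. Then $\E\tau^2\le\eps^2$ and $\tau\le H$. By \eqref{eq:zero},
\begin{align}\label{eq:reduce}
W_2(\bB_\#\pi_1,\bB_\#\nu)\le C\big(\eps+\sqrt\cE\big),\qquad\cE:=\E\big[R^8\min\{D\tau,1\}^2\big].
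\end{align}

\emph{Step 1: tails.} Let $\lambda\ge1$. Markov's inequality and Proposition~\ref{prop:volume}, with $\alpha=[(2+2\log\rho)\ell(\lambda)]^{-1}$, give $\PP(D>\lambda)\le C\ell(\lambda)^{d/2}\lambda^{-\kappa}$. Let $F_\lambda=\{R^2>2\kappa\ell(\lambda)\}$. Since $R^8\le Ce^{R^2/2}$, identity \eqref{eq:R} gives the first bound below. The second follows by splitting along $F_\lambda$:
\begin{align}\label{eq:tails}
\E[R^8;F_\lambda]\le C\lambda^{-\kappa},\qquad\E[R^8;D>\lambda]\le C\ell(\lambda)^{4+d/2}\lambda^{-\kappa}.
\end{align}

\emph{Step 2: arbitrary perturbations.} Outside $F_\lambda\cup\{D>\lambda\}$, the integrand of $\cE$ is at most $C\ell(\lambda)^4\lambda^2\tau^2$. On this union it is at most $R^8$. Hence
\[
\cE\le C\ell(\lambda)^{4+d/2}\big(\lambda^2\eps^2+\lambda^{-\kappa}\big).
\]
For $\eps\le1$, take $\lambda=\lambda_*\in[1,1/\eps]$. This proves (i) whenever the first entry of $\Phi_\rho$ is the minimum.

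\emph{Step 3: $\kappa>2$ and $M<\infty$.} Summing \eqref{eq:tails} over the levels $2^i\lambda$, $i\ge0$, gives
\[
\E[R^8D^2;D>\lambda]\le C\ell(\lambda)^{4+d/2}\lambda^{2-\kappa}.
\]
Therefore, for every $\eps>0$,
\begin{align*}
\cE\le\E[R^8D^2\tau^2]&\le C\ell(\lambda)^4\lambda^2\eps^2+\lambda^2H^2\,\E[R^8;F_\lambda]+H^2\,\E[R^8D^2;D>\lambda]\\
&\le C\ell(\lambda)^{4+d/2}\lambda^2\eps^2\big(1+M\lambda^{-\kappa}\big).
\end{align*}
Take $\lambda=M^{1/\kappa}$. With $\eps=W_2(\pi_1,\nu)$ this proves (ii). If $\eps\le1$ and the second entry of $\Phi_\rho$ is the minimum, then $M^{1/\kappa}\le\lambda_*\le1/\eps$. The same estimate then proves (i).

\emph{Step 4: $\kappa\le2$.} If the second entry of $\Phi_\rho$ is the minimum, then $\eps\le H\le1$. By the layer-cake formula and \eqref{eq:tails},
\begin{align*}
\cE&\le H^2\int_0^{1/H}2\lambda\,\E[R^8;D>\lambda]\,d\lambda\\
&\le CH^2\Big(1+\ell(1/H)^{4+d/2}\int_1^{1/H}\lambda^{1-\kappa}d\lambda\Big)\le CH^\kappa\,\ell(1/\eps)^{5+d/2}.
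\end{align*}
Together with \eqref{eq:reduce}, this proves the remaining case of (i).
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

Both examples reduce to one dimension. For $\lambda\ge1$, put $a=(1+\frac{2\log\lambda}{\rho-1})^{1/2}$. Then $e^{-a^2/2}\asymp\lambda^{1-\kappa}$ and $e^{-\rho a^2/2}\asymp\lambda^{-\kappa}$.

\begin{lemma}\label{lem:neck}
Let $f_1,f_\rho$ be positive continuous probability densities on an open interval, with medians $z_1,z_\rho$. Let $\psi$ be the increasing map sending $f_1$ to $f_\rho$. Suppose that, for some $G>0$,
\[
f_\gamma\asymp G\,e^{-\gamma a^2/2}\quad\text{on }[z_\gamma-1/a,\ z_\gamma+1/a],\qquad\gamma\in\{1,\rho\}.
\]
Then there is $c_0\in(0,1/3]$, depending only on $\rho$ and the implicit constants, such that with $\sigma=c_0/(a\lambda)$ we have $\psi'\asymp\lambda$ on $[z_1,z_1+2\sigma]$. Moreover, for $0<\tau\le\sigma$,
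\[
\int_{z_1}^{z_1+\sigma}|\psi(x+\tau)-\psi(x)|^2f_1(x)\,dx\ge c\,G\,a^{-1}\lambda^{2-\kappa}\tau^2 .
\]
\end{lemma}

\begin{proof}
We have $\psi(z_1)=z_\rho$ and $\psi'=f_1/(f_\rho\circ\psi)$. Thus $\psi'(x)\asymp\lambda$ as long as $x$ and $\psi(x)$ remain in their respective windows. For small $c_0$, the upper bound on $\psi'$ keeps them there throughout $[z_1,z_1+2\sigma]$. The integral is then at least $c(\lambda\tau)^2\cdot G\lambda^{1-\kappa}\sigma$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:two} and Theorem~\ref{thm:main}(iii)]
In Example~\ref{ex:two}, the first coordinate of $\pi_\gamma$ has density
\[
f_\gamma(x)=\sqrt{\gamma/(2\pi)}\;e^{-\gamma(a^2+x^2)/2}\cosh(\gamma ax).
\]
Lemma~\ref{lem:neck} applies with $G=1$ and $z_1=z_\rho=0$. The first coordinate of $b_\gamma(x)$ depends only on the first coordinate of $x$. So the flow acts on that coordinate by the increasing map $\psi$.

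For $u\in[0,\infty]$, let
\[
\chi_u(x)=\Big(1-\frac{\operatorname{dist}(x,[-u,\sigma+u])}{2\sigma}\Big)_+,\qquad v(u)=\int\chi_u^2f_1,
\]
with $\chi_\infty\equiv1$. The function $v$ is continuous and $v(\infty)=1$. Since $\chi_0$ is supported in $[-2\sigma,3\sigma]\subset[-1/a,1/a]$, we have $v(0)\le C\lambda^{-\kappa}$. Choose $u$ with $v(u)=\max\{v(0),1/M\}$, and put
\[
\tau=\min\big\{\sigma,\ \eps/\sqrt{v(u)}\big\}\ge c\,\min\big\{(a\lambda)^{-1},\ \lambda^{\kappa/2}\eps,\ \sqrt M\eps\big\}.
\]
Let $\nu$ be the image of $\pi_1$ under $x\mapsto x+\tau\chi_u(\langle x,e_1\rangle)e_1$. This map changes only the first coordinate, with slope in $[1/2,3/2]$. It is thus bi-Lipschitz and the gradient of a convex function. It follows that $\nu$ is absolutely continuous and $W_2^2(\pi_1,\nu)=\tau^2v(u)\le\eps^2$. Since $1/v(u)\le M$, we have $\nu\in\cM(\pi_1,M)$.

The first marginals of $\bB_\#\pi_1$ and $\bB_\#\nu$ are the images of $f_1$ under the increasing maps $\psi$ and $\psi\circ(\bi+\tau\chi_u)$. Monotone couplings are optimal on the line, and $\chi_u=1$ on $[0,\sigma]$. Lemma~\ref{lem:neck} therefore gives
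\[
W_2(\bB_\#\pi_1,\bB_\#\nu)\ge c\,a^{-1/2}\lambda^{1-\kappa/2}\tau,
\]
which implies \eqref{eq:two}.

If $\kappa\ge2$, take $\lambda=\min\{\lambda_*,M^{1/\kappa}\}$. The minimum in \eqref{eq:two} is then $\lambda\eps=\Phi_\rho(\eps,M)$. If $\kappa\le2$, take $\lambda=\max\{\lambda_*,(\sqrt M\eps)^{-1}\}$. The minimum is then $\lambda^{-\kappa/2}=\Phi_\rho(\eps,M)$. In both cases $1\le\lambda\le1/\eps$, so $a^2\le C\log(e/\eps)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Let $a$ be large and $\gamma\in\{1,\rho\}$. In Example~\ref{ex:sphere}, the norm of a sample from $\pi_\gamma$ has density $f_\gamma=\frac12(f^{\rm in}+f^{\rm out})$, where the two components satisfy
\[
f^{\rm in}(z)\asymp z^{d-1}e^{-\gamma z^2/2},\qquad f^{\rm out}(z)\asymp z^{d-1}(1+az)^{-(d-1)/2}e^{-\gamma(2a-z)^2/2}.
\]
The second estimate holds because the average of $e^{-q(1-\langle v,e_1\rangle)}$ over unit vectors $v$ is $\asymp(1+q)^{-(d-1)/2}$ for $q\ge0$. For $z\in[a/2,3a/2]$, it follows that
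\begin{align*}
f^{\rm in}(z)&\asymp a^{d-1}e^{-\gamma z^2/2}, & \int_z^\infty f^{\rm in}&\asymp f^{\rm in}(z)/a,\\
f^{\rm out}(z)&\asymp e^{-\gamma(2a-z)^2/2}, & \int_0^zf^{\rm out}&\asymp f^{\rm out}(z)/a .
\end{align*}
The median $z_\gamma$ is the point where these two integrals agree. Comparing them at the endpoints shows that $z_\gamma\in[a/2,3a/2]$. Hence $f^{\rm in}(z_\gamma)\asymp f^{\rm out}(z_\gamma)$. This means $e^{2\gamma a(z_\gamma-a)}\asymp a^{d-1}$, so $z_\gamma=a+O(a^{-1}\log a)$ and
\[
f_\gamma(z_\gamma)\asymp\sqrt{f^{\rm in}(z_\gamma)f^{\rm out}(z_\gamma)}\asymp a^{(d-1)/2}e^{-\gamma a^2/2}.
\]
Both components change by bounded factors within distance $1/a$ of $z_\gamma$. Thus Lemma~\ref{lem:neck} applies with $G=a^{(d-1)/2}$.

Put $\eps=\sigma=c_0/(a\lambda)$. As $\lambda\to\infty$, this takes every sufficiently small value, and $a^2\asymp\log(1/\eps)$. Let $\nu$ be the image of $\pi_1$ under $x\mapsto x+\eps x/\|x\|$, the gradient of the convex function $\|x\|^2/2+\eps\|x\|$. Then $\nu\in\cM(\pi_1,1)$ and $W_2(\pi_1,\nu)=\eps$.

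By rotational symmetry, the flow acts on norms through $\psi$. The norm is $1$-Lipschitz, and monotone couplings are optimal on the line. Lemma~\ref{lem:neck}, with $\kappa=2$ and $\tau=\eps$, now gives
\[
W_2^2(\bB_\#\pi_1,\bB_\#\nu)\ge c\,a^{(d-3)/2}\eps^2\ge c\,\eps^2\log^{(d-3)/4}(1/\eps).\qedhere
\]
\end{proof}

\end{document}
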